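# Multilevel l_1 Penalized Least-Squares Minimization in One Dimension: Nearly Linear Cost for Gevrey-Smooth Wavelets, Linear-Programming Hardness for Undecimated Haar

Claude

*Autonomous unpublished manuscript*

***Abstract*—Can multilevel methods solve l_1 penalized least-squares problems with fast wavelet dictionaries at a cost that does not depend on conditioning? We show that in one dimension the answer depends on the smoothness of the atoms. For any m translates and dilates of a rapidly decaying Gevrey function, such as the Gaussian or the Mexican hat, sampled at n points, we give a deterministic multilevel barrier method that reaches accuracy ε in O(m+n) exact arithmetic operations, up to powers of the logarithms of the size, the accuracy and the penalty parameter. No incoherence, separation or sparsity is assumed. The method also covers finite unions of decimated compactly supported wavelet bases, and off-grid deconvolution with Gevrey kernels. In contrast, we prove that general linear programming reduces in almost linear time to high-accuracy minimization with the undecimated Haar dictionary, the program being encoded in the signal alone. The same holds for certain spline wavelets of every finite degree.**

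## I. INTRODUCTION

A standard way to represent a signal $\mathbf y\in\mathbb R^n$ by a few columns, or atoms, of a dictionary $A\in\mathbb R^{n\times m}$ is to minimize

$$F(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf y\|_2^2+\mu\|\mathbf x\|_1, \tag{1}$$

where $\mu>0$ [2]. Throughout, $\|\mathbf y\|_2\le1$, $n$ is a power of two, and $0<\varepsilon\le 1/2$. We call $\mathbf x$ an *$\varepsilon$-minimizer* if $F(\mathbf x)\le\min F+\varepsilon$. Cost means the number of exact arithmetic operations and comparisons on real numbers.

For wavelet and convolution dictionaries a product with $A$ is cheap. However, neighboring atoms are almost parallel, and many products may be required. Accelerated shrinkage guarantees an $\varepsilon$-minimizer after $O(\varepsilon^{-1/2})$ iterations [3]. Treister and Yavneh [1] proposed a multilevel method for explicitly stored dictionaries, motivated by the insensitivity of multigrid to conditioning. They closed by asking for a counterpart for fast operator dictionaries, and for transfer operators that would make it effective.

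Later multilevel methods for nonsmooth problems have rates that are sublinear or depend on a condition number [4], [5], [6]. Wavelet-based cycles for l_1 deblurring are studied numerically in [7]. For off-grid deconvolution, linear rates are known under nondegeneracy assumptions [8].

This paper treats the worst-case form of the question for one-dimensional signals.

1. For atoms that are translates and dilates of a rapidly decaying Gevrey function, and for finite unions of decimated compactly supported wavelet bases, a multilevel method has nearly linear cost (Theorems 1 and 2). Its transfer operators are energy minimizing. Its relaxations are local Newton updates of a barrier, rather than shrinkage steps.
2. For the undecimated Haar dictionary, any high-accuracy method of almost linear cost would solve general linear programs in almost linear time (Theorem 3). The same is true for spline wavelets of any fixed degree with suitably many vanishing moments.

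The closest predecessor of the first result is the randomized algorithm of Dong, Lee and Ye [9] for programs of small treewidth, extended to semidefinite programs in [10]. Once our problem is in the chain form of Section III-B, those algorithms offer a randomized route to bounds of the same kind. We show that the dictionaries above have this form although their matrices are dense, and we give a deterministic solver that needs neither sketching nor a soft-maximum potential. Nested local expansions are classical [11], and lazy updates with counting over dyadic time windows come from robust interior point methods [12], [13]. Quadratic models with separate expansion points appear in [14]. The backward argument in Proposition 4 is in the spirit of [15].

The second result follows the line of [16], [17], where structured problems are shown to be as hard as general linear systems or linear programs. Basis pursuit is known to be polynomially equivalent to linear programming when the dictionary is part of the input [18]. Here the dictionary is fixed and the size is almost preserved.

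## II. BARRIER FUNCTIONS

Let $f$ be a self-concordant barrier with parameter $\nu\ge1$ on a bounded open convex set $K$. Write $\|v\|_z^2=v^T\nabla^2f(z)v$, and let $\|\cdot\|_z^*$ be the dual norm. For $z\in K$ and $r=\|z'-z\|_z$ we use the following standard facts [19, Ch. 4].

**(B1)** If $r<1$, then $z'\in K$ and $(1-r)\|\cdot\|_z\le\|\cdot\|_{z'}\le(1-r)^{-1}\|\cdot\|_z$. By integration,
$$\|\nabla f(z')-\nabla f(z)-\nabla^2f(z)(z'-z)\|_z^*\le r^2/(1-r).$$

**(B2)** If $z'\in K$, then $\langle\nabla f(z')-\nabla f(z),z'-z\rangle\ge r^2/(1+r)$.

**(B3)** $\|\nabla f(z)\|_z^*\le\sqrt\nu$, and $\langle\nabla f(z),z'-z\rangle\le\nu$ for $z'\in\overline K$.

The minimizer of $f$ is called the *center* of $K$.

## III. A MULTILEVEL APPROACH FOR PYRAMID DICTIONARIES

### A. The class of dictionaries

The *cells* of level $j$ are the dyadic subintervals of $\{0,\dots,n-1\}$ of length $2^j$. A *pyramid of width $\rho$* for $A$ assigns to each cell $Q$ a matrix $\Phi_Q\in\mathbb R^{|Q|\times\rho}$ with two properties.

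- If $Q'$ is the parent of $Q$, the restriction of $\Phi_{Q'}$ to $Q$ equals $\Phi_QT_Q$ for some matrix $T_Q$.
- Each atom $\mathbf a_i$ is supported on at most $\rho$ consecutive cells of one level, and equals $\Phi_Q\mathbf h_{iQ}$ on each such cell $Q$.

The pyramid is given by the $T_Q$, the $\mathbf h_{iQ}$ and the rows $\Phi_{\{k\}}$. Then $\mathbf v=A\mathbf x$ is computed by

$$\mathbf w_Q=T_Q\mathbf w_{Q'}+\sum_i\mathbf h_{iQ}x_i,\qquad v_k=\Phi_{\{k\}}\mathbf w_{\{k\}}, \tag{2}$$

where the term $T_Q\mathbf w_{Q'}$ is absent for the top cell.

*Theorem 1: (Nearly Linear Cost.)* Given a pyramid of width $\rho$ for $A$, a deterministic algorithm computes an $\varepsilon$-minimizer of (1), for any $\mathbf y$ and $\mu$, at cost
$$(m+n)\big(\rho\log((m+n)/\varepsilon)\big)^{O(1)}.$$

*Remark 1:* A decimated wavelet system with finite filters, restricted to $\{0,\dots,n-1\}$, has a pyramid of bounded width. The columns of $\Phi_Q$ are the scaling sequences of that level which meet $Q$, and the two-scale relations give $T_Q$ and $\mathbf h_{iQ}$. The width remains bounded under finite unions, convolution with a fixed finite filter, and masking of samples.

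*Theorem 2: (Smooth Atoms.)* Let $\psi\in C^\infty(\mathbb R)$ be a fixed function that can be evaluated at unit cost. Assume that for some $C,\alpha\ge1$ and all $l\ge0$ and $u\in\mathbb R$,

$$|\psi^{(l)}(u)|\le C^{l+1}(l!)^\alpha,\qquad|\psi(u)|\le C\exp(-|u|^{1/\alpha}/C). \tag{3}$$

(a) Let $\mathbf a_i(k)=\omega_i\psi((k-\beta_i)/s_i)$, with arbitrary $\beta_i\in\mathbb R$, $s_i>0$ and $|\omega_i|\le1$. An $\varepsilon$-minimizer of (1) can be computed deterministically at cost
$$(m+n)\log^{O(1)}\big((m+n)(1+1/\mu)/\varepsilon\big).$$

(b) Let $1\le s\le n$, let $\mathbf x$ range over signed measures on $[0,n]$ with the total variation norm, and let $(A\mathbf x)(k)=\int\psi((k-\beta)/s)\,d\mathbf x(\beta)$. At cost $n\log^{O(1)}(n(1+1/\mu)/\varepsilon)$ one can compute a partition of $[0,n]$ and, on each of its intervals, finitely many moments of two nonnegative measures $\mathbf x^\pm$. Measures with these moments exist, and for all of them $\mathbf x^+-\mathbf x^-$ is an $\varepsilon$-minimizer.

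The Gaussian, its derivatives and the real Morlet wavelet satisfy (3). A different bound on the $\omega_i$ can be absorbed into $\mu$.

### B. Definition of the low-level problems

We introduce one *block* of variables for each atom and one for each sample. Their domains are
$$\{(x_i,\xi_i):|x_i|<\xi_i<1/\mu\},\qquad\{(v_k,\zeta_k):v_k^2/2<\zeta_k<3\}.$$
The barriers are $-\log(\xi_i^2-x_i^2)-\log(1/\mu-\xi_i)$ and $-\log(\zeta_k-v_k^2/2)-\log(3-\zeta_k)$, so we may take $\nu=3$. Denote the blocks, domains and barriers by $z_b,K_b,f_b$, for $1\le b\le M=m+n$. Let $\mathcal L$ be the subspace $\mathbf v=A\mathbf x$, and consider

$$\min\Big\{\mathbf c^T\mathbf z:\ \mathbf z\in\mathcal L\cap\prod_b\overline K_b\Big\}, \tag{4}$$

where $\mathbf c^T\mathbf z=\sum_k(\zeta_k-y_kv_k)+\mu\sum_i\xi_i$.

Every feasible point has $F(\mathbf x)\le\mathbf c^T\mathbf z+\frac12\|\mathbf y\|_2^2$. Since $\min F\le1/2$, a minimizer of $F$ gives a feasible point with equality. It is therefore enough to solve (4) within $\varepsilon$. The vector $\mathbf z^{\rm c}$ of centers has $\mathbf x=0$ and $\mathbf v=0$, so it lies in $\mathcal L$. The oscillation of $\mathbf c^T\mathbf z$ on $\prod K_b$ is at most $\Omega=O(M)$.

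*Lemma 1: (Chain Form.)* The blocks can be ordered so that $\mathbf z\in\mathcal L$ if and only if there are states $\sigma_0,\dots,\sigma_M$ for which every triple $(\sigma_{b-1},z_b,\sigma_b)$ satisfies an explicit homogeneous linear system. The dimensions of the states and of the systems are at most $\kappa=O(\rho^2\log 2n)$.

*Proof:* Give sample $k$ the position $k$, give each atom the left end of its first cell, and sort the blocks by position. Call a cell $Q$ open at a block whose position lies in $[\min Q-\rho|Q|,\max Q]$. At each block $O(\rho)$ cells per level are open. Every atom contributing to $\mathbf w_Q$ in (2) occurs while $Q$ is open.

For each open cell, $\sigma_b$ holds $\mathbf w_Q$ and the part of $\sum_i\mathbf h_{iQ}x_i$ seen so far. The system at $b$ copies the vectors $\mathbf w_Q$ of cells that were already open, and updates the partial sums, which start at zero. It imposes the first equation of (2) at the last block where $Q$ is open; the parent is open there too. It imposes the second equation at sample $k$. ∎

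The algorithm maintains a parameter $t>0$ and an *anchor* $\bar z_b\in K_b$ for each block. These define the *iterate* $\mathbf z$ as the minimizer on $\mathcal L$ of the model

$$\sum_b\Big[t\,c_b^Tz_b+\langle\nabla f_b(\bar z_b),z_b-\bar z_b\rangle+\tfrac12\|z_b-\bar z_b\|_{\bar z_b}^2\Big]. \tag{5}$$

The *drift* of block $b$ is $d_b=\|z_b-\bar z_b\|_{\bar z_b}$.

Place the ordered blocks at the leaves of a balanced binary tree. A node is a range $I=\{a,\dots,b\}$, and its low-level variable is $u_I=(\sigma_{a-1},\sigma_b)$. Let $q_I(u_I,t)$ be the minimum of the terms of (5) in $I$, subject to their chain equations. This is a quadratic function, defined for $u_I$ in a linear subspace. By strict convexity the minimizing $z_b$, $b\in I$, are unique, and they are affine in $(u_I,t)$.

Each node stores $q_I$ with its domain, and two further objects.

- The *prolongation* $P_I$ is an affine map from $(u_I,t)$ to the corresponding pairs of the two children. It selects a minimizer of the sum of their functions $q$ over their common state. At a leaf it returns $z_b$.
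- The *energy* $E_I$ is the quadratic form that gives $\sum_{b\in I}\|\Delta z_b\|_{\bar z_b}^2$ in terms of a change of $(u_I,t)$.

Gaussian elimination gives $q_I$ and $P_I$ from the data of the children. The form $E_I$ is the sum of their energies composed with the linear part of $P_I$. Rebuilding one node thus costs $O(\kappa^3)$. The iterate is obtained by minimizing $q$ at the root and prolonging.

### C. Definition of the adaptive V-cycle

With a large absolute constant $C_1$ and a small absolute constant $c_1$, set
$$\Lambda=\lceil C_1\log(\nu M\Omega/\varepsilon)\rceil,\qquad\delta=\frac{c_1}{\Lambda^5},\qquad\eta=\frac{\delta}{64\Lambda^2},\qquad\gamma=2\Lambda\eta,\qquad\tau=\frac{\delta^2}{\nu M}.$$
Each cycle ascends along at most one branch, and descends only where the correction is significant.

> **Algorithm 1: Adaptive V-cycles for (4).**
>
> Set $\bar{\mathbf z}=\mathbf z^{\rm c}$ and $t=\eta/\Omega$. Build and visit all nodes.
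>
> **While** $t<2\nu M/\varepsilon$:
> 1. Choose the block $b$ with the largest recorded drift $\tilde d_b$.
> 2. **If** $\tilde d_b>\delta/2$, *relax* $b$: compute $z_b$ by prolonging from the root, set $\bar z_b\leftarrow z_b$, and rebuild the nodes containing $b$. **Else** *advance*: $t\leftarrow(1+\tau)t$.
> 3. Solve the root problem and call **Visit**(root).
>
> Return the iterate.
>
> **Visit**$(I)$: Store the current $(u_I,t)$. At a leaf $b$, record $\tilde d_b\leftarrow d_b$. Otherwise prolong, and visit each child that contains a block relaxed in this cycle, or whose current and stored pairs differ by an energy greater than $4\eta^2$.

The number $N_t$ of advances is $O(\nu M\Lambda^{11})$. We take $C_1$ so large that $2^\Lambda>2N_t+4M$. In particular, each block belongs to at most $\Lambda$ nodes. *Stage $k$* is the situation after $k$ cycles.

The recorded drifts satisfy

$$|\tilde d_b-d_b|\le\gamma. \tag{6}$$

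To see this, let $k_0\ge k_1\ge\cdots$ be the stages of the latest visits to the nodes from the root to $b$, so that $k_0$ is the current stage. If $k_{i+1}<k_i$, the next node was skipped at stage $k_i$, and none of its anchors had changed since stage $k_{i+1}$. Hence $z_b$ moved by at most $2\eta$ between these stages, in the norm of its current anchor. Summing over $i$ gives (6).

### D. Theoretical properties of the V-cycle

Call a stage *regular* if all drifts are at most $\delta$. Put $g_b=\nabla f_b(\bar z_b)+\nabla^2f_b(\bar z_b)(z_b-\bar z_b)$. At a regular stage $z_b\in K_b$, and optimality in (5) together with (B1) gives

$$t\mathbf c+\mathbf g\perp\mathcal L,\qquad\|g_b-\nabla f_b(z_b)\|_{z_b}^*\le2\delta^2. \tag{7}$$

*Proposition 1: (Accuracy.)* At a regular stage, every $z'\in\overline K_b$ satisfies

$$\langle g_b,z'-z_b\rangle\le2\nu\min\{1,\|z'-z_b\|_{z_b}\}. \tag{8}$$

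Consequently the iterate solves (4) within $2\nu M/t$.

*Proof:* Let $r=\|z'-z_b\|_{z_b}$. For $r\le1$, use (B3) and (7). Now let $r>1$, put $h=(z'-z_b)/r$, and assume that $\langle g_b,h\rangle>0$. By (7) and (B2),
$$\langle\nabla f_b(z_b+h),h\rangle\ge\tfrac12-2\delta^2\ge\tfrac14.$$
Applying (B3) at $z_b+h$ gives $r\le4\nu+1$. Hence $\langle g_b,z'-z_b\rangle\le\nu+2\delta^2r\le2\nu$. Finally, $t\,\mathbf c^T(\mathbf z-\mathbf z')=\langle\mathbf g,\mathbf z'-\mathbf z\rangle$ for every $\mathbf z'\in\mathcal L$. ∎

For two regular stages with iterates $\mathbf z$ and $\mathbf z'$, define
$$r_b=\max\{\|z_b'-z_b\|_{z_b},\|z_b'-z_b\|_{z_b'}\},\qquad e_b=\min\{r_b,1\}.$$
The next estimate is the key point. A relaxation is triggered by a squared movement of order $\delta^2$, but it causes a squared movement of order only $\delta^4$.

*Proposition 2: (Stability.)* Let two regular stages have parameters $t$ and $(1+\chi)t$, where $\chi\ge0$, and let their anchors differ in $R$ blocks. Then
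$$\sum_be_b^2\le128\,\delta^4R+64\,\chi^2\nu^2M.$$

*Proof:* By (7), $\mathbf g'-(1+\chi)\mathbf g\perp\mathcal L$. With (8) this gives
$$\sum_b\langle g_b'-g_b,z_b'-z_b\rangle\le2\chi\nu\sum_be_b\le\tfrac18\sum_be_b^2+8\chi^2\nu^2M.$$
If the anchor of $b$ is the same at both stages, its term on the left equals $\|z_b'-z_b\|_{\bar z_b}^2\ge e_b^2/4$. Otherwise, by (B2) and (7), it is at least
$$\frac{r_b^2}{1+r_b}-4\delta^2r_b\ge\frac{e_b^2}4-16\delta^4.$$
The last inequality is checked separately for $r_b\le1$ and $r_b>1$. Summing over $b$ completes the proof. ∎

An *excursion* is a node $I$ together with an interval of stages whose endpoints satisfy $D_I:=(\sum_{b\in I}e_b^2)^{1/2}\ge\eta$. A family of excursions is *disjoint* if its intervals for the same node overlap at most in endpoints.

*Proposition 3: (Few Excursions.)* A run of $L\le2^\Lambda$ consecutive cycles, all of whose stages are regular, contains at most $L/10$ disjoint excursions.

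*Proof:* Number the stages from the beginning of the run. The interval of an excursion splits into at most $2\Lambda$ dyadic windows, and one of them has $D_I\ge\eta/(4\Lambda)$. Otherwise, by (B1), the local norms of each block of $I$ at the splitting points would agree within a factor of two, and the triangle inequality would give $D_I<\eta$ for the whole interval. Disjoint excursions yield distinct pairs of a node and a window.

Consider a window with $R$ relaxations and $V$ advances, and let $\chi=(1+\tau)^V-1$. There are fewer than $2M$ nodes, and each block lies in at most $\Lambda$ of them. By Proposition 2, the number of nodes with $D_I\ge\eta/(4\Lambda)$ is at most
$$O(\Lambda^3\delta^4\eta^{-2})R+\min\{2M,\ O(\Lambda^3\eta^{-2}\chi^2\nu^2M)\}.$$
If $\tau V\le1$, then $\chi\le2\tau V$, and the geometric mean bounds the minimum by $O(\Lambda^{3/2}\delta^2\eta^{-1})V$. If $\tau V>1$, then $2M\le2\delta^2V$, so the same bound holds.

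Sum over the windows of each of the at most $\Lambda+1$ lengths. Since $\delta/\eta=64\Lambda^2$, the total is $O(\Lambda^8\delta^2+\Lambda^{9/2}\delta)L$. This is at most $L/10$ when $c_1$ is small. ∎

*Proposition 4: (Regularity.)* Every stage $k\le2^\Lambda$ reached by Algorithm 1 is regular.

*Proof:* Let $H$ be the Hessian of (5). At stage 0 the open unit $H$-ball about $\mathbf z^{\rm c}$ lies in $\prod K_b$. Hence $\|\mathbf c\|_H^*\le\Omega$, and all drifts are at most $t\Omega=\eta$.

A cycle that starts at a regular stage increases each drift by at most $2\delta^2$. Indeed, modulo $\mathcal L^\perp$, the gradient of the new model at the old iterate is $\nabla f_b(z_b)-g_b$ after a relaxation and $-\tau\mathbf g$ after an advance. Both have dual norm at most $2\delta^2$ for the new Hessian, and this bounds the movement of the minimizer. It remains to show that if stages $0,\dots,k$ are regular, then all drifts at stage $k$ are below $3\delta/4$.

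We claim the following. *If at one of these stages $j\ge1$ blocks have drift at least $h\ge5\delta/8$, then at an earlier stage $2j$ blocks have drift at least $h-3\gamma$.*

Consider the run of the preceding $3j$ cycles, or of all preceding cycles if there are fewer. By Proposition 3, one of the $j$ blocks has no excursion in the run. It was not relaxed in the run, since its final drift would then be below $\eta$. Its drift is therefore at least $h-2\eta$ throughout. So the run does not contain stage 0, and it has $3j$ cycles. By (6), each of them relaxes a block whose drift is at least $h-2\eta-2\gamma$.

To each of these relaxations attach the interval since the previous relaxation of the same block in the run, or since the start of the run if there is none. By Proposition 3, at least $2j$ of the intervals are not excursions. Such an interval cannot begin at a previous relaxation, because the drift at its end would be below $\eta$. These intervals therefore belong to distinct blocks. At the start of the run, each of those blocks had drift at least $h-4\eta-2\gamma\ge h-3\gamma$. This proves the claim.

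Suppose that some drift at stage $k$ is at least $3\delta/4$. Since $3\gamma\Lambda<\delta/8$, the claim can be applied $\Lambda$ times. It produces $2^\Lambda>M$ blocks, a contradiction. ∎

*Proposition 5: (Total Cost.)* Consider any problem (4) in chain form with $\mathbf z^{\rm c}\in\mathcal L$ given, oscillation at most $\Omega\ge1$, and blocks of dimension at most $\kappa$. Assume that the barriers have parameter $\nu$, and that their gradients and Hessians cost $\kappa^{O(1)}$. Then Algorithm 1 solves (4) within $\varepsilon$ at cost $\nu M(\kappa\Lambda)^{O(1)}$.

*Proof:* By (6), a relaxed block has drift at least $\delta/2-\gamma$. It has therefore made an excursion since its previous relaxation, or since stage 0. By Propositions 3 and 4, at most a tenth of the first $L\le2^\Lambda$ cycles are relaxations. Hence the algorithm stops after at most $10N_t/9<2^\Lambda$ cycles, and Proposition 1 gives the accuracy.

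A cycle rebuilds and visits at most $\Lambda$ nodes on one branch. Every other visit results from the energy test, and by (B1) it ends an excursion that began at the previous visit to that node. By Proposition 3 there are at most $N_t/9$ such visits in total. The recorded drifts are kept in a priority queue. ∎

Theorem 1 follows from Lemma 1 and Proposition 5.

### E. Treatment of smooth atoms

*Proof of Theorem 2:* Suppose that every atom is replaced by one within $\varepsilon\mu/20$ in Euclidean norm, giving a functional $\tilde F$. Wherever $\min\{F,\tilde F\}\le1$ we have $\|\mathbf x\|_1\le1/\mu$, and hence $|F-\tilde F|\le\varepsilon/10$. So an $\varepsilon/2$-minimizer of $\tilde F$ is an $\varepsilon$-minimizer of $F$. An entrywise error $O(2^{-\ell})$ is therefore sufficient, for an even integer $\ell=O(\log(n(1+1/\mu)/\varepsilon))$.

(a) Put $\lambda=1/(2C\ell^{\alpha-1})$. By (3), interpolation of $\psi$ at $\ell$ points of an interval of length $\lambda$ has error at most $C^{\ell+1}(\ell!)^{\alpha-1}\lambda^\ell\le C2^{-\ell}$. Moreover, $|\psi|\le C2^{-\ell}$ outside an interval of length $O(\ell^\alpha)$.

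For atom $i$, use the longest cells of length at most $\max\{1,\lambda s_i\}$. Replace the atom by a polynomial of degree less than $\ell$ on each of the $O(\ell^{2\alpha-1})$ cells where it is not negligible, and by zero elsewhere. Polynomials restrict to polynomials, so this is a pyramid of width $\ell^{O(1)}$. Apply Theorem 1.

(b) Divide $[0,n]$ into $\lceil n/(\lambda s)\rceil$ equal intervals. On each, interpolate $\psi((k-\beta)/s)$ in $\beta$ at $\ell=2d$ equally spaced nodes. Approximate the atoms at the nodes as in (a), with $2\ell$ in place of $\ell$. The Lebesgue constant is at most $2^\ell$, so the total error is $O(2^{-\ell})$. After the interval is rescaled to $[0,1]$, a measure on it acts on the signal linearly through its moments $m_0,\dots,m_{2d-1}$.

These numbers are the moments of a nonnegative measure on $[0,1]$ if and only if the matrices
$$H_1=(m_{i+j+1})_{0\le i,j<d},\qquad H_2=(m_{i+j}-m_{i+j+1})_{0\le i,j<d}$$
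are positive semidefinite [20, Ch. III]. For each interval and each sign we introduce a block of moments, with cost $\mu m_0$ and barrier
$$-\log\det H_1-\log\det H_2-\log(1/\mu-m_0).$$
Here $\nu=2d+1$. Each block contributes to $\ell^{O(1)}$ consecutive cells of one level, so the proof of Lemma 1 applies.

It remains to find the centers. Let $\pi_0$ be the law of $v=\cos^2(\phi/2)$ for $\phi$ uniform on $[0,\pi]$. Its moments are $\binom{2l}{l}4^{-l}$. The orthonormal polynomials for $v\,d\pi_0$ and $(1-v)\,d\pi_0$ are
$$p_i=\frac{\sqrt2\cos((i+\frac12)\phi)}{\cos(\phi/2)},\qquad\tilde p_i=\frac{\sqrt2\sin((i+\frac12)\phi)}{\sin(\phi/2)}.$$
The derivative of $\log\det H_1+\log\det H_2$ at $\pi_0$ is integration against $\sum_{i<d}(vp_i^2+(1-v)\tilde p_i^2)$, which is the constant $2d$. The center is therefore the multiple of $\pi_0$ of mass $2d/((2d+1)\mu)$. The centers for the two signs cancel in the signal, so $\mathbf z^{\rm c}\in\mathcal L$. Proposition 5 completes the proof. ∎

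## IV. HARDNESS FOR UNDECIMATED SPLINE WAVELETS

### A. The dictionaries and the result

Notation in this section is independent of Section III. Fix $p\ge1$ and an even $q>p$; constants may depend on both. For $h=1,2,4,\dots$ with $qh\le n$, let $\varphi_h$ be the coefficient sequence of the polynomial
$$\varphi_h(\zeta)=(1-\zeta^h)^q/(1-\zeta)^p,$$
and let $w_h=\|\varphi_h\|_2$. The dictionary $A_{p,q}$ consists of the normalized constant and all cyclic shifts of the sequences $\varphi_h/w_h$. These are discrete spline wavelets of degree $p-1$ with $q-p$ vanishing moments, and a product with $A_{p,q}$ costs $O(n\log n)$. The case $(p,q)=(1,2)$ is the undecimated Haar dictionary [21], with atoms of unit norm.

We consider systems

$$\mathsf M\mathbf z\le\mathbf b,\qquad0\le\mathbf z\le1, \tag{9}$$

with integer entries of modulus at most $\beta\ge2$. Let $s$ be the total number of rows, columns and nonzeros, and put $\bar s=s\lceil\log_2\beta\rceil$. As in [17], bounded linear programs reduce to (9) by bisection on the objective.

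*Theorem 3: (Hardness.)* Let $(p,q)=(1,2)$, or let $p$ be arbitrary and $q$ be even and sufficiently large in terms of $p$. From (9) and $\varepsilon$ one can compute a length $n\le\bar s\,2^{O(\sqrt{\log\bar s})}$, a signal with $\|\mathbf y\|_2\le1$, and numbers $\mu,\varepsilon'\ge(\varepsilon/(n\beta))^{O(1)}$ with the following property. If (9) is feasible, then any $\varepsilon'$-minimizer of (1) with $A=A_{p,q}$ yields a vector that violates no inequality of (9) by more than $\varepsilon$. Both computations are deterministic and cost $\bar s^{1+o(1)}$.

Thus a solver for $A_{p,q}$ of cost $n^a$, with $a\ge1$, gives a solver for (9) of cost $\bar s^{a+o(1)}$, both up to logarithmic factors as in Theorem 2. The general bounds known to us for (9) are those of matrix multiplication [12], [17], and are at least quadratic.

Let $E$ be the forward shift, $\Delta_h=1-E^h$ and $W_h=\varphi_h(E)\theta$. The dual polytope is
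$$\mathcal K=\{\theta:\ |W_h(k)|\le w_h\text{ for all }h,k,\ \ |\langle\theta,\mathbf 1\rangle|\le\sqrt n\}.$$
For $\mu=1$, the optimality conditions of (1) show that the optimal residual $\theta^*$ is the projection of $\mathbf y$ onto $\mathcal K$, and that

$$\|\mathbf y-A\mathbf x-\theta^*\|_2^2\le2(F(\mathbf x)-\min F). \tag{10}$$

We shall place (9) in a face of $\mathcal K$. If $\theta=\Delta_1^pS$, then $\langle\theta,\mathbf 1\rangle=0$ and $W_h=\Delta_h^qS$. We call $k,k+h,\dots,k+qh$ a *stencil* of step $h$, and $\Delta_h^qS(k)$ its value.

Since $\varphi_{2h}(\zeta)=\varphi_h(\zeta^2)(1+\zeta)^p$, and $|1+\zeta|^2+|1-\zeta|^2=4$ on the unit circle, Parseval's identity gives

$$\sqrt2\,w_h\le w_{2h}\le2^{p-1/2}w_h. \tag{11}$$

### B. Writing the program on a grid

Put $\lambda=q^2-2$. A *grid system* has unknowns $Z(v)$ for $v\in\{0,\dots,N\}^r$. It contains the equations

$$Z(0,v')+\lambda Z(1,v')+Z(2,v')=0\qquad\text{for all }v'\in\{0,\dots,N\}^{r-1}. \tag{12}$$

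In addition, selected pairs of adjacent vertices carry a constraint $Z(v)=Z(\tilde v)$ or $Z(v)\ge Z(\tilde v)$.

*Lemma 2: (Grid Form.)* At cost $\bar s^{1+o(1)}$ one can construct a grid system with marked vertices $v_0,v_1,\dots$, where $r=O(\sqrt{\log\bar s})$ and $N^{r+1}\le\bar s\,2^{O(\sqrt{\log\bar s})}$, such that:

(i) every solution of (9) extends to a solution with $Z(v_0)=1$, $Z(v_j)=z_j$ and $\|Z\|_\infty=O(s\beta)$;

(ii) if $Z$ satisfies the grid system within $e$, then $\mathbf z'=(Z(v_j))_{j\ge1}$ satisfies $\mathsf M\mathbf z'\le Z(v_0)\mathbf b$ and $0\le\mathbf z'\le Z(v_0)$ within $(s\beta)^{O(1)}e$.

*Proof:* Homogenize (9) with a variable $z_0$, and move negative terms to the other side. By binary expansion, both sides of all inequalities are computed by $O(\bar s)$ additions. We use *gates* $a+\lambda b+c=0$. The gate $o+\lambda o+o=0$ produces a zero variable $o$. The addition $a+c=a'$ becomes the two gates $a+\lambda b+c=0$ and $a'+\lambda b+o=0$. We now have $O(\bar s)$ gates and comparisons of two variables, and errors grow by at most $(s\beta)^{O(1)}$.

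Take $r=5+\lceil\sqrt{\log\bar s}\rceil$. Call the first coordinate the layer, the second the sheet, the next three the color, and the rest the address, which ranges over $\Gamma=\{0,\dots,N\}^{r-5}$. Let $N+1\ge4r^2$ be the least multiple of four for which each gate and comparison can have its own four consecutive addresses $\gamma_1,\dots,\gamma_4$ on a line. The size bounds follow.

In sheet 0 and color 0, write $(j,\gamma)$ for the vertex with layer $j$ and address $\gamma$. A comparison is an inequality between its *terminals* $(2,\gamma_1)$ and $(2,\gamma_2)$. For a gate we impose equalities along the two paths
$$(2,\gamma_1),(1,\gamma_1),(1,\gamma_2)\qquad\text{and}\qquad(0,\gamma_2),(0,\gamma_3),(1,\gamma_3),(1,\gamma_4),(2,\gamma_4).$$
Then (12) at $\gamma_2$ is the gate with terminals $(2,\gamma_4),(2,\gamma_1),(2,\gamma_2)$.

It remains to connect the terminals of each variable. Take the permutation of $\Gamma$ that cycles through their addresses, for each variable. It is a product of $2(r-5)-1$ permutations, each changing a single coordinate [22]. To obtain them, form the regular bipartite multigraph that joins the source line and the target line of each point in one direction. Properly color its edges with $0,\dots,N$, in nearly linear time [23]. Move each point along its line to its color, recurse within the slices, and move along the lines again.

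Each terminal is thus joined to the next by a walk in $\Gamma$. A walk has at most $2r(N+1)$ points, and a point lies on at most $2r(N+1)$ walks. Greedy coloring gives intersecting walks different colors, using at most $4r^2(N+1)^2\le(N+1)^3$ colors.

In layer 2 and sheet 0, equate all colors at each terminal address. In layer 2 and sheet 1, equate the vertices of each walk in its own color, and join its ends to sheet 0. Different variables receive disjoint connected sets. Every equation (12) other than a gate contains an otherwise unused vertex, whose value can be chosen to satisfy it. This proves (i). Adding errors along the paths proves (ii). ∎

### C. A dual point that is tight at many scales

Set $L=qN$. For $t\ne1$ an integer power of two, put
$$\vartheta(t)=\min\{4/5,\ C\min(t,1/t)^{1/2}\},$$
where $C$ is a sufficiently large constant.

*Lemma 3: (Profile.)* For $p,q$ as in Theorem 3, there are an integer constant $L_0$ and a function $G$ supported in $[-L_0,L+L_0]$ with the following properties. It satisfies $|G|\le1$. Within distance $1/10$ of each integer $d$ it equals $(-1)^da_d$, where $0\le a_d\le1$, and $a_d=1$ for $0\le d\le L$. Finally,

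$$|\Delta_t^qG|\le2^qt^{p-1/2}\vartheta(t)\qquad\text{for }t=\tfrac12,\tfrac14,\dots. \tag{13}$$

*Proof:* Choose $g\in C^\infty$ with $g(u+1)=-g(u)$, $|g|\le1$, $|g'|\le3$, and $g=1$ on $[-\frac1{10},\frac1{10}]$. We first show that

$$|\Delta_t^qg|\le\tfrac34\,2^qt^{p-1/2}\qquad\text{for }t=\tfrac12,\tfrac14,\dots. \tag{14}$$

In the Haar case, $|\Delta_{1/2}^2g(u)|=2|g(u+\frac12)|\le3/\sqrt2$. For $t\le1/4$ we have $|\Delta_t^2g|\le6t\le3\sqrt t$.

In general, write $g=\sum_{l\text{ odd}}g_le^{i\pi lu}$. The left side of (14), divided by $2^qt^{p-1/2}$, is at most
$$\sum_l|g_l|\,(\pi|l|/2)^{p-1/2}\sup_t|\sin(\pi lt/2)|^{q-p}.$$
Each supremum is below one, because $lt$ is never an integer and tends to zero with $t$. The coefficients $g_l$ decay rapidly, so the sum tends to zero as $q\to\infty$. This proves (14).

Let $\phi=(1+g)/2$ on $[-1,1]$ and $\phi=0$ elsewhere. This function is smooth and nonnegative, with $\sum_d\phi(u-d)=1$ and $\sum_d(-1)^d\phi(u-d)=g(u)$. Define
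$$a_d=\max\{0,\ 1-\operatorname{dist}(d,[0,L])/L_0\},\qquad G(u)=\sum_d(-1)^da_d\,\phi(u-d).$$
Within distance $q+1$ of $d$, the $p$-th derivative of $G-a_dg$ is $O(1/L_0)$. Its $q$-th differences there are therefore $O(t^p/L_0)$. For large $L_0$, (14) gives (13) with the factor $4/5$. The other factor follows from $|\Delta_t^qG|=O(t^p)$. ∎

Let $\mathcal D=\{-L_0-q,\dots,L+L_0+q\}$ and $R=L+L_0+q+1$. Let $B$ be the least power of two above $C_0R$, where $C_0\ge20$ is a large constant. Put
$$h_i=B^i,\qquad n=B^{r+1},\qquad x(\mathbf d)=\sum_{i=1}^rd_ih_i\quad(\mathbf d\in\mathcal D^r).$$
By Lemma 2, $n$ obeys the bound of Theorem 3.

The *sites* are the samples $x(\mathbf d)+c$ with $0\le c\le2q$. A *grid stencil* is a stencil of step $h_i$ that starts at a site $x(\mathbf d)+c$ with $d_i+q\in\mathcal D$. A *local stencil* is a stencil of step 1 that starts at $x(\mathbf d)$ or at $x(\mathbf d)+q$.

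*Lemma 4: (Base Point.)* There are a sequence $S^0$ and a constant $c_0>0$ such that $|\Delta_h^qS^0|\le w_h$ for all $h$, and:

(i) a grid stencil has value $(-1)^{d_i}b\,w_{h_i}$ with $0\le b\le1$, and $b=1$ if $0\le d_i\le L-q$;

(ii) a local stencil has value $w_1$;

(iii) any other stencil containing a site has value of modulus at most $(1-c_0)w_h$.

*Proof:* Consider the sequence $2^{-q}w_1(-1)^k$ on $0\le k\le2q$, extended by zero. Its $q$-th differences have modulus $w_1$ at $k=0,\dots,q$, and smaller modulus elsewhere. Those $q+1$ differences are linearly independent functionals. A small perturbation therefore gives a sequence $T$ with the same support and $|T|\le1.1\cdot2^{-q}w_1$, such that $\Delta_1^qT$ equals $w_1$ at $0$ and $q$ and has smaller modulus elsewhere.

Let $X_i=\{\sum_{j>i}d_jh_j:d_j\in\mathcal D\}$. Define $S^0=\sum_{i=0}^rS_i$, where
$$S_0(k)=\sum_{x\in X_0}T(k-x),\qquad S_i(k)=2^{-q}w_{h_i}\sum_{x\in X_i}G\Big(\frac{k-x}{h_i}\Big)\quad(i\ge1).$$
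The summands of $S_i$ have radius at most $Rh_i$ and centers at least $Bh_i$ apart. Hence

$$|\Delta_h^qS_i|\le\vartheta(h/h_i)\,w_h\qquad\text{for }h\ne h_i. \tag{15}$$

For $h>h_i$ this follows from the bound on $|S_i|$ and the lower bound in (11). For $h<h_i$ a stencil meets only one summand, and we use (13) and the upper bound in (11).

If $h$ is none of the $h_i$, summing (15) gives at most $(4/5+O(B^{-1/4}))w_h\le0.9\,w_h$. If $h=h_i$, the components other than $S_i$ contribute at most $0.1\,w_h$ in total.

Now let $h=h_i$ with $i\ge1$. Call the stencil starting at $k$ *near* if, for some $x\in X_i$,
$$-L_0-q-\tfrac12\le(k-x)/h_i\le L+L_0+\tfrac12.$$
On the other stencils $S_i$ vanishes. On a near stencil each $S_j$ with $j\ne i$ is constant, for the following reasons.

- If $j>i$, the stencil lies within $R\sum_{l<j}h_l\le h_j/10$ of a multiple of $h_j$, where $S_j$ is constant.
- If $j<i$, then around $x$ the sequence $S_j$ consists of identical clusters of radius at most $h_i/10$, centered at $x+dh_i$ for all $d\in\mathcal D$. It is thus $h_i$-periodic over the range of the stencil.

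A near stencil therefore sees only $S_i$, and its value has modulus at most $w_{h_i}$. The near stencils that contain a site are exactly the grid stencils. For them (i) holds with $b=2^{-q}\sum_l\binom qla_{d_i+l}$.

Finally, let $h=1$. On a stencil containing a site, every $S_j$ with $j\ge1$ is constant, so (ii) and (iii) follow from the choice of $T$. On the remaining stencils $S_0$ vanishes. ∎

### D. The face that encodes the program

A point of $\mathcal D^r$ is a *vertex* if all its coordinates are divisible by $q$. It belongs to the *skeleton* if at most one coordinate is not. On a line of the skeleton in direction $i$, call the $q+1$ consecutive points starting at $\mathbf d$ a *link* if $q$ divides $d_i$, or if $i=1$ and $d_1=1$.

For any $\theta$ define the linear functions
$$Y_\theta(\mathbf d)=W_1(x(\mathbf d)+q)-W_1(x(\mathbf d)),\qquad Z_\theta(v)=(-1)^{\|v\|_1}Y_\theta(qv).$$
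Within the box $[0,L]^r$ we ask for the following inequalities of $\mathcal K$ to be tight.

**(T1)** For each link, $(-1)^{d_i}W_{h_i}(x(\mathbf d)+c)=w_{h_i}$ for all $0\le c\le2q$ except $c=q$.

**(T2)** At each skeleton point that has a coordinate congruent to neither 0 nor 1 modulo $q$, both local stencils equal $w_1$. This forces $Y_\theta=0$ there.

**(T3)** A constraint of the grid system on the pair $v,v+\mathbf e_i$ says that $Y_\theta(qv)+Y_\theta(qv+q\mathbf e_i)$ is nonnegative, nonpositive or zero. At $\mathbf d=qv+\mathbf e_i$ we require, respectively, the second local stencil, the first, or both to equal $w_1$. This forces the same sign condition on $Y_\theta(\mathbf d)$.

Let $\operatorname{def}(\theta)$ be the sum of the slacks $w_h\mp W_h(k)$ in these inequalities. It is an affine function, nonnegative on $\mathcal K$.

*Proposition 6: (Decoding.)* If $\theta\in\mathcal K$, then $Z_\theta$ satisfies the grid system within $O(\operatorname{def}(\theta))$.

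*Proof:* We have $\Delta_h^qW_1=\Delta_1^qW_h$. The $q$-th difference of $Y_\theta$ along a link therefore equals
$$(E^q-1)(1-E)^qW_{h_i}(x(\mathbf d)).$$
The coefficients of this operator sum to zero. Since $q$ is even, the coefficient of $E^q$ vanishes. By (T1), the difference is $O(\operatorname{def}(\theta))$.

Write $Y_j$ for the values along a skeleton line in the box. With (T2), and up to errors $O(\operatorname{def}(\theta))$, the links give

$$qY_{jq+1}=Y_{jq}+Y_{jq+q},\qquad\text{and, in direction 1,}\quad Y_1-qY_q+Y_{q+1}=0. \tag{16}$$

The first relation and (T3) give the selected equalities and inequalities. The two relations together give $Y_0+Y_{2q}=(q^2-2)Y_q$, which is (12). ∎

*Proposition 7: (Encoding.)* There is an explicit $\Pi=(n\beta)^{O(1)}$ with the following property. If (9) is feasible, then some $\theta\in\mathcal K$ has $\operatorname{def}(\theta)=0$, $Z_\theta(v_0)\ge1/\Pi$ and $\|\theta\|_2^2\le\Pi$.

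*Proof:* Take the solution $Z$ of Lemma 2(i). Put $Y(qv)=(-1)^{\|v\|_1}Z(v)/\|Z\|_\infty$ in the box, and $Y=0$ at all other vertices. Extend $Y$ to the skeleton by the first relation in (16), and by zero at the remaining points. Then $|Y|\le1$, and the $q$-th difference of $Y$ vanishes on every link. Let $U=2^q$ at vertices, and $U=\max\{0,-Y\}$ elsewhere on the skeleton.

By $q$-fold summation, choose sequences $\kappa_i$ on $\mathcal D$ of magnitude $L^{O(1)}$ such that $(-1)^d\Delta_1^q\kappa_i(d)$ is $0$ if links in direction $i$ start at coordinate $d$, and is $-1$ otherwise. For $\mathbf d$ in the skeleton and $0\le c\le2q$, set
$$S'(x(\mathbf d)+c)=-\epsilon_1+\epsilon_2\sum_i\kappa_i(d_i)-\epsilon_3\big(Y(\mathbf d)\mathbf 1_{c=0}+U(\mathbf d)\mathbf 1_{c=q}\big).$$
Set $S'=0$ at all other samples. Here $\epsilon_1$ is a small constant, $\epsilon_2=\epsilon_1/(4r\max_i\|\kappa_i\|_\infty)$, and $\epsilon_3=4^{-q-1}\epsilon_2$. Thus $-2\epsilon_1\le S'\le0$. We take $\theta=\Delta_1^p(S^0+S')$ and check all stencils.

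Stencils without sites are unchanged. Those of Lemma 4(iii) remain feasible because $\epsilon_1$ is small. For the same reason, grid and local stencils cannot reach the bound of opposite sign.

At a skeleton point the local stencils have values $w_1-\epsilon_3(Y+U)$ and $w_1-\epsilon_3U$. They are feasible, they satisfy (T2) and (T3), and they give $Y_\theta=\epsilon_3Y$.

A grid stencil is feasible provided that

$$\sum_{l=0}^q\binom ql(-1)^{d_i+l}\,S'(x(\mathbf d+l\mathbf e_i)+c)\le0. \tag{17}$$

There are three cases.

1. *The line is not in the skeleton.* It meets the skeleton only where $q$ divides $d_i+l$. There the sign is positive and $S'\le0$.
2. *The line is in the skeleton, but the stencil is not a link.* The constant cancels, the $\kappa$ terms give $-\epsilon_2$, and the remaining terms give at most $4^q\epsilon_3<\epsilon_2$.
3. *The stencil is a link.* For $c\ne q$ the sum is zero, which with Lemma 4(i) gives (T1). For $c=q$ only $U$ contributes. The link contains a vertex, which contributes at most $-2^q\epsilon_3$. Its non-vertices together contribute at most $2^q\epsilon_3$.

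Hence $\theta\in\mathcal K$ and $\operatorname{def}(\theta)=0$. Finally, $Z_\theta(v_0)=\epsilon_3/\|Z\|_\infty$, and $\|\theta\|_2\le n^{O(1)}$ by (11). ∎

*Proof of Theorem 3:* First take $\mu=1$, and define $\mathbf y$ by
$$\langle\mathbf y,\theta\rangle=\Pi^2Z_\theta(v_0)-\Theta\operatorname{def}(\theta)+\text{const},$$
where $\Theta>0$ is chosen below. This is an explicit combination of atoms, so one fast transform computes it.

The optimal residual $\theta^*$ maximizes $\langle\mathbf y,\theta\rangle-\frac12\|\theta\|_2^2$ on $\mathcal K$. Comparison with the point of Proposition 7 gives
$$\Pi^2Z_{\theta^*}(v_0)-\Theta\operatorname{def}(\theta^*)\ge\Pi/2.$$
Since $|Z_\theta|\le2w_1$ on $\mathcal K$, we obtain
$$Z_{\theta^*}(v_0)\ge\frac1{2\Pi},\qquad\operatorname{def}(\theta^*)\le\frac{2w_1\Pi^2}{\Theta}.$$

Let $\mathbf x$ be a $\Theta^{-2}$-minimizer, and put $\theta=\mathbf y-A\mathbf x$. By (10), $Z_\theta$ differs from $Z_{\theta^*}$ by $O(1/\Theta)$. Take $\Theta=(n\beta)^{C_2}/\varepsilon$ with a large constant $C_2$. Then $Z_\theta(v_0)\ge1/(4\Pi)$. By Proposition 6 and Lemma 2(ii), the vector $z_j=Z_\theta(v_j)/Z_\theta(v_0)$ satisfies (9) within $\varepsilon$.

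Finally, divide $\mathbf y$ and $\mu$ by an upper bound $(n\beta/\varepsilon)^{O(1)}$ on $\|\mathbf y\|_2$, and divide the accuracy by the square of that bound. ∎

### E. Discussion

The hardness comes from keeping all shifts of a wavelet that has a singularity. Differences of neighboring shifts isolate the knots, and so relate distant samples to one another. For a Gevrey wavelet, all shifts lie locally very close to a space of small dimension, and the pyramid captures that space.

Decimation has a similar effect. If Haar wavelets of length $2h$ are shifted only by multiples of $\max\{1,h/2^j\}$, without wrap-around, they have a pyramid of width $2^{j+1}$. By Theorem 1, any polylogarithmic oversampling then has nearly linear cost.

## V. CONCLUSIONS AND FUTURE RESEARCH

In one dimension, adaptive V-cycles with energy minimizing transfer operators solve (1) at nearly linear cost for rapidly decaying Gevrey atoms and for decimated wavelet systems with finite filters, whatever the conditioning. For undecimated Haar wavelets, the same guarantee would give an almost linear algorithm for linear programming.

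These results have limits. The powers of the logarithm in our bounds are large, rounding errors are not analyzed, and no practical speed-up is claimed. Theorem 3 is a reduction rather than an unconditional lower bound, and it concerns worst-case signals at high accuracy. Undecimated Daubechies wavelets and two-dimensional dictionaries are not treated here. It would also be useful to know whether shrinkage sweeps can replace the barrier relaxations in Algorithm 1 without losing the cost bound.

## REFERENCES

[1] E. Treister and I. Yavneh, "A multilevel iterated-shrinkage approach to l_1 penalized least-squares minimization," *IEEE Trans. Signal Process.*, vol. 60, no. 12, 2012.

[2] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, no. 1, 1998.

[3] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, 2009.

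[4] A. Ang, H. De Sterck, and S. Vavasis, "MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization," arXiv:2302.04077.

[5] G. Lauga, E. Riccietti, N. Pustelnik, and P. Gonçalves, "IML FISTA: A multilevel framework for inexact and inertial forward-backward. Application to image restoration," arXiv:2304.13329.

[6] F. Guerra and T. Valkonen, "Primal-dual multigrid methods for nonsmooth optimization," arXiv:2608.04848.

[7] D. Tolah, M. I. Español, and M. E. Kilmer, "Wavelet-based multilevel framework for ℓ1-regularized image deblurring," arXiv:2608.17123.

[8] A. Flinth, F. de Gournay, and P. Weiss, "On the linear convergence rates of exchange and continuous methods for total variation minimization," *Math. Program.*, vol. 190, 2021.

[9] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," arXiv:2011.05365.

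[10] Y. Gu and Z. Song, "A faster small treewidth SDP solver," arXiv:2211.06033.

[11] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[12] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," *J. ACM*, vol. 68, no. 1, 2021.

[13] Y. T. Lee and S. S. Vempala, "Tutorial on the robust interior point method," arXiv:2108.04734.

[14] A. Rodomanov and D. Kropotov, "A superlinearly-convergent proximal Newton-type method for the optimization of finite sums," *Proc. ICML*, 2016.

[15] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," *Proc. STOC*, 1987.

[16] R. Kyng and P. Zhang, "Hardness results for structured linear systems," arXiv:1705.02944.

[17] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," arXiv:2201.11587.

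[18] A. M. Tillmann, "Equivalence of linear programming and basis pursuit," *Proc. Appl. Math. Mech.*, vol. 15, 2015.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[21] R. R. Coifman and D. L. Donoho, "Translation-invariant de-noising," in *Wavelets and Statistics*. Springer, 1995.

[22] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[23] N. Alon, "A simple algorithm for edge-coloring bipartite multigraphs," *Inform. Process. Lett.*, vol. 85, 2003.
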